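\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Strength of Learned Cutting Planes:\\ Fixed Multipliers on Noisy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
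\maketitle

\begin{abstract}
Balcan, Prasad, Sandholm, and Vitercik bounded the number of samples needed to learn a near-best sequence of Chv\'atal-Gomory multipliers for a distribution of integer programs. We ask how good the best sequence is, and answer this question for 0/1 programs with $n$ variables and a small number of constraints whose coefficients are slightly noisy. We first prove that if the linear programming optimum sets $s=\Omega(n)$ variables to one, then with high probability $2^{(1-\varepsilon)s}$ cuts with multipliers fixed in advance, in any number of waves, change neither the bound nor the search tree. When the program also has small deterministic blocks, such cuts get no further than the Lagrangian bound. Next, we show that the base $2$ is optimal and is the first of infinitely many thresholds: when the optimum is predictable, $\nu^s$ fixed cuts are exactly as strong as the group relaxations of order at most $\lfloor\nu\rfloor$, for every non-integer $\nu>1$. Finally, we give a knapsack distribution on which one cut chosen by a scoring rule closes the gap, while exponentially many fixed cuts leave an exponential tree. There, fixed multipliers stop working at relative noise $\Theta(1/n)$.
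\end{abstract}

\section{Introduction}

Many applications require solving similar integer programs (IPs) over and over. It is then natural to learn from past instances which cutting planes to give to \emph{branch-and-cut (B\&C)}. An inequality that is valid for one IP is usually invalid for the next, but the recipe that produced it can be reused. For a \emph{Chv\'atal-Gomory (CG) cut}~\cite{Chv73,Gom58}, the recipe is a vector of multipliers, one for each constraint.

Balcan, Prasad, Sandholm, and Vitercik~\cite{BPSV21} made this into a learning problem. The learner sees samples from a distribution over IPs, in which the constraint matrix may vary, and outputs multipliers for several waves of CG cuts. The same multipliers are then applied to every future IP. Their sample complexity bounds ensure that the learned multipliers are nearly as good as the best fixed ones. They also analyze a second model, in which a weighted sum of scoring rules picks the cut after seeing the IP.

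These guarantees compare the learner with a benchmark whose own quality is unknown. \emph{What can the best fixed multipliers achieve when the constraint matrix varies, and how many fixed cuts does it take to replace one adaptive cut?} With unlimited cuts there is no obstacle: one can concatenate cutting-plane proofs for all the instances in a finite support. One might hope that a short sequence does nearly as well when the instances are small perturbations of each other. We show that a little noise destroys this hope, and we determine the exponential rate at which cuts must be spent to make progress.

\subsection{Main contributions and techniques}

Our first contribution is an impossibility theorem (Theorem~\ref{thm:main}). Take a 0/1 program with $n$ variables and a constant number of constraints, and perturb its integer coefficients independently. The noise must be large compared to $1$, but relative to the coefficients it need only be large compared to $1/n$. Suppose that the linear programming (LP) optimum sets $s$ variables to one. Under mild conditions, every cut with fixed multipliers, from any wave, has probability at most
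\[
2^{-s+o(n)}
\]
of removing \emph{any} point of the relaxation whose value reaches the integer optimum. Fewer than $2^{s-o(n)}$ learned cuts therefore leave the search tree as it was, however many samples were used to learn them. The theorem also allows deterministic constraints on small blocks of variables. Fixed cuts can convexify the blocks, which gives the Lagrangian bound, and we show that they can do no more.

After many waves, a cut is a very complicated function of the IP. We use just one of its properties: the coefficient of a variable depends only on that variable's column. To show that a fractional point satisfies the cut, we write it as an average of nearby integer points. These may be infeasible, so for each of them we move a few columns of the matrix until it is feasible, and invoke the validity of the cut for the \emph{modified IP}. Moving columns changes the cut. The heart of the proof is that on a random IP, many columns can be moved in each of two opposite directions at a common exchange rate, so that the changes cancel on average.

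Our second contribution describes what larger budgets buy. Suppose that the optimum is predictable up to $o(n)$ coordinates, which is a favorable case for learning. For non-integer $\nu>1$, the best bound attainable with $\nu^s$ fixed cuts is exactly the bound given by the group relaxations of order at most $\lfloor\nu\rfloor$ (Corollary~\ref{cor:exact}). A constant number of waves attains it. On a simple knapsack distribution, the best probability of improving the LP bound with $\nu^s$ cuts converges to
\[
1-\frac{1}{\lcm(1,2,\dots,\lfloor\nu\rfloor)^2},
\]
which takes the values $0,\frac34,\frac{35}{36},\frac{143}{144},\dots$ as $\nu$ grows (Corollary~\ref{cor:stairs}).

Our third contribution is an exponential separation between the two models of~\cite{BPSV21} (Theorem~\ref{thm:sep}). On a noisy version of Jeroslow's knapsack, a combination of objective parallelism and efficacy closes the gap with one cut, whereas any $2^{n/4}$ fixed cuts leave a tree of size $2^{\Omega(n)}$. The example shows that the noise level $1/n$ is tight up to a constant factor. It also suggests a remedy: a single fixed multiplier works again if the variables at their upper bounds are complemented first.

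\subsection{Related work}

\paragraph{Guarantees for learning to cut.}
The analysis of~\cite{BPSV21} has been sharpened for path-wise scoring rules~\cite{BPSV22a} and extended to Gomory mixed-integer cuts~\cite{BPSV22b} and cut-generating functions~\cite{CB24}. Cheng et al.~\cite{CKFB24} let a neural network choose the multipliers for each instance, and support this with sample complexity bounds and experiments. On the negative side, Khalife and Lodi~\cite{KL25} prove sample complexity lower bounds, Sharma~\cite{Sha26} studies the computational hardness of finding the empirically best configuration, and Cheng and Basu~\cite{CB26} show that following local scores can produce exponentially large trees. Our lower bounds hold with unlimited samples and computation, and for every choice of multipliers. We know of no earlier bound of this kind.

\paragraph{Reusing multipliers.}
When the matrix is fixed and the right-hand side varies, finitely many fixed recipes describe all the integer hulls~\cite{Wol81}; see also Blair and Jeroslow~\cite{BJ82}, who treat a CG derivation as a function applied to each column. Closest to our question, Becu et al.~\cite{BDQX24} prove that one finite list of multipliers gives the Gomory mixed-integer closure for a lattice of right-hand sides, and obtain speedups by reusing multipliers with a fixed matrix. Kelley, Kazachkov, and Ralphs~\cite{KKR25} reuse disjunctions and their Farkas multipliers across a sequence of instances. We quantify how long such lists must be once the matrix is noisy.

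\paragraph{Random integer programs.}
Our input model is a discrete form of smoothed analysis~\cite{ST04,RV07}. Repairing a rounding error with the help of random columns goes back at least to Dyer and Frieze~\cite{DF89}; they change the solution, whereas we change the instance. We locate near-optimal points through reduced costs, as do Dey, Dubey, and Molinaro~\cite{DDM21}. We also use three classical ideas: the Shapley-Folkman argument that few blocks are fractional~\cite{AE76}, Gomory's zero-sum argument for group polyhedra~\cite{Gom69}, and Blichfeldt's counting of disjoint translates~\cite{Bli14}.

\section{Problem formulation}

This section defines the cuts, the distributions, and the relaxations against which we measure the cuts.

\subsection{Branch-and-cut with fixed multipliers}

We consider IPs
\[
\OPT=\max\{c^Tx : Ax\le b,\ x\in X\},
\]
where $A\in\Z^{m\times n}$ has columns $a_1,\dots,a_n$, $b\in\Z^m$, and $c\in\R^n$. The variables are partitioned into \emph{blocks} $B$ of size at most $\ell$, and $X=\prod_B X_B$ with $\emptyset\ne X_B\subseteq\{0,1\}^B$. Each $X_B$ is described by fixed integer rows, including the bounds $x_i\le1$. The basic case is the \emph{cube} $X=\{0,1\}^n$, with $\ell=1$. We assume that $c$ has a unique maximizer over $X$. For the cube this says that no $c_i$ is zero.

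Let $\widetilde Ax\le\widetilde b$ be the full system, including the block rows and the cuts from earlier waves. A multiplier vector $u\ge0$ yields the CG cut $\lfloor u^T\widetilde A\rfloor x\le\lfloor u^T\widetilde b\rfloor$. A \emph{fixed sequence} specifies the multipliers of all cuts in all waves without reference to $A$. Our constructions use multipliers in $[0,1]$, as in~\cite{BPSV21}. Our lower bounds apply to a larger class of cuts.

\begin{definition}
Fix $b$ and $X$. A \emph{columnwise cut} consists of functions $F_1,\dots,F_n:\Z^m\to\R$ and a number $F_0$ such that
\[
\sum_{i=1}^nF_i(a_i)\,x_i\le F_0
\]
for every $A\in\Z^{m\times n}$ and every $x\in X$ with $Ax\le b$.
\end{definition}

By induction on the waves, every cut in a fixed sequence is columnwise. So is a Gomory mixed-integer cut with fixed multipliers, once the slacks are substituted out, and so is a disjunctive cut computed from a fixed disjunction and fixed Farkas multipliers.

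A \emph{certificate} is a branching tree in which no leaf's relaxation contains a point of value greater than $\OPT$. Every completed run of B\&C with cuts at the root produces a certificate for the strengthened relaxation. Cuts \emph{close the gap} if the root alone is a certificate.

\subsection{Smoothed instances}

We fix $b$, $c$, and $X$ arbitrarily and let $A$ be random. (If $b$ and $c$ are random but independent of $A$, one can condition on them.) The columns of $A$ are independent and lie in $[-\Delta,\Delta]^m\cap\Z^m$, where $\Delta\ge1$ is an integer. They are \emph{$R$-smooth}: for all $i$, all unit vectors $e_r$, and all $G\subseteq\Z^m$,
\[
\bigl|\Pr[a_i\in G]-\Pr[a_i\in G+e_r]\bigr|\le 1/R .
\]
For example, one may add to each entry of an arbitrary integer matrix an independent uniform sample from $R$ consecutive integers. Shifting the support off itself shows that $R\le2\Delta+1$. Our bounds depend on
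\[
\delta=\max\left\{\frac1R,\ \frac{\Delta}{nR},\ \frac{\ln(2n\Delta)}{n}\right\}.
\]
Thus $\delta$ is small when the noise spans many integers, the relative noise $R/\Delta$ is large compared to $1/n$, and the coefficients have far fewer than $n$ bits.

We say that $A$ \emph{has slack} if $Ax\le b-m\ell\Delta\one$ for some $x\in\conv X$. This is automatic if $0\in X$ and $b\ge m\ell\Delta\one$.

\subsection{Lagrangian and group relaxations}

Following Gomory~\cite{Gom69}, we relax the equations $Ax+w=b$ to congruences. For a sublattice $\Lambda\subseteq\Z^m$ of finite index, let
\[
Z_\Lambda=\{(z,w)\in X\times\Z^m_{\ge0} : Az+w-b\in\Lambda\}.
\]
For an integer $q\ge1$, the \emph{group relaxation of order $q$} and its value are
\[
\cP_q=\{x : (x,b-Ax)\in\conv Z_\Lambda\text{ for all $\Lambda$ of index at most $q$}\},\qquad \val_q=\max_{x\in\cP_q}c^Tx .
\]
In particular $\cP_1=\{x\in\conv X:Ax\le b\}$, so $\val_1$ is the Lagrangian bound obtained by dualizing $Ax\le b$. For the cube, $\cP_1$ is the LP relaxation. We have $\val_1\ge\val_2\ge\dots\ge\OPT$. Finally, let
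\[
\cQ_q=\{x\in\cP_q:c^Tx\ge\OPT\},\qquad s(A)=\max_{x\in\cQ_1}\norm{x}_1 .
\]

\section{Limits of fixed multipliers}\label{sec:lower}

In this section we bound the probability that a columnwise cut $(F_0,\dots,F_n)$ removes a point of $\cQ_q$. Section~\ref{sec:locate} finds a set of variables that are nearly all equal to one throughout $\cQ_1$. Section~\ref{sec:trade} studies how the cut changes when their columns move, and Section~\ref{sec:mainbound} derives the bound. The letter $C$ denotes constants that depend only on $m,\ell,q$ and are polynomial in $m$ for fixed $\ell,q$. A first reading may take $\ell=q=1$.

\subsection{Locating the near-optimal points}\label{sec:locate}

\begin{lemma}\label{lem:prices}
There is a set $Y\subseteq\R^m_{\ge0}$, not depending on $A$, with $\ln|Y|\le C\ln(2n\Delta)$ and the following property. If $A$ has slack, then for some $y\in Y$ the reduced costs $p=c-A^Ty$ satisfy
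\begin{equation}\label{eq:prices}
\max_{z\in X}p^Tz-p^Tx\le m^2\ell\Delta\norm{y}_\infty\qquad\text{for all }x\in\cQ_1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $b'=b-m\ell\Delta\one$, and let $x'$ be an optimal vertex of $\{x\in\conv X:Ax\le b'\}$. It lies in a face of $\conv X$ of dimension at most $m$, so at most $m$ of its blocks are fractional. Replace each of these by a point of $X_B$ with at least the same objective value. Each row changes by at most $m\ell\Delta$, so the result is feasible. By LP duality,
\[
\OPT\ge c^Tx'=\min_{y\ge0}\Bigl(y^Tb'+\max_{z\in X}(c-A^Ty)^Tz\Bigr).
\]
For a minimizer $y$ and $x\in\cQ_1$ we get $p^Tx\ge\OPT-y^Tb\ge\max_{z\in X}p^Tz-m\ell\Delta\norm{y}_1$, which gives~\eqref{eq:prices}.

The function being minimized is linear on each cell of the arrangement formed by the hyperplanes $y_r=0$ and $(c-A^Ty)_B^T(z-z')=0$ for $z,z'\in X_B$. So some minimizer is a vertex of this arrangement. As $A$ varies, at most $m+n4^\ell(2\ell\Delta+1)^m$ hyperplanes arise. Let $Y$ consist of the nonnegative points determined by $m$ of them.
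\end{proof}

If~\eqref{eq:prices} holds with $y=0$, then $\cQ_1$ is a single feasible point of $X$, which no valid cut removes. So fix $y\ne0$ and an integer $\tau\ge1$. Call a block $B$ \emph{firm}, with \emph{choice} $z\in X_B$, if
\[
p_B^T(z-z')>\tau\norm{y}_\infty\qquad\text{for all }z'\in X_B\setminus\{z\}.
\]
Let $S$ be the set of variables that equal one in the choices of the firm blocks. Let $S^+$ consist of $S$ and all variables in blocks that are not firm. Both sets are functions of $A$.

Suppose that~\eqref{eq:prices} holds and $x\in\cQ_1$. Write each $x_B$ as a convex combination of $X_B$. Summed over the firm blocks, the weight on points other than the choice is at most $m^2\ell\Delta/\tau$. With $H=m^2\ell^2\Delta/\tau$, it follows that
\begin{equation}\label{eq:near}
\sum_{i\in S}(1-x_i)\le H\qquad\text{and}\qquad\norm{x}_1\le|S^+|+H .
\end{equation}

\subsection{Trading between columns}\label{sec:trade}

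Fix an integer $M\ge1$.

\begin{definition}
A nonzero vector $v\in\Z^m$ is \emph{tradable} if there is a \emph{rate} $\lambda_v\in\R$ such that
\begin{align*}
F_i(a_i+v)-F_i(a_i)&\ge\lambda_v\quad\text{for at least $M$ indices $i\in S$, and}\\
F_i(a_i)-F_i(a_i-v)&\le\lambda_v\quad\text{for at least $M$ indices $i\in S$.}
\end{align*}
\end{definition}

Note that $v$ is tradable if and only if $-v$ is. The next lemma shows that tradable vectors are hard to avoid, whatever the functions $F_i$ are. Its full proof is in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:many}
Let $T\subseteq\Z^m$ consist of $q+1$ points of $\ell_1$-norm at most $\tau/\ell$. For every real $s$, the probability that $|S^+|\ge s$ and no two points of $T$ have a tradable difference is at most
\[
(q+1)^{-s}\exp\Bigl(C\bigl(\ln(2n\Delta)+M+\sqrt{Mn}+\tau n/R\bigr)\Bigr).
\]
\end{lemma}

\begin{proof}[Proof sketch]
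If $v$ is not tradable, then there is a threshold such that, for almost all $i\in S$, the increment of $F_i$ in direction $v$ is above the threshold just before $a_i$ and is not above it just after $a_i$. Two points with this property cannot differ by $v$. Each such $a_i$ is therefore confined to a set with $q+1$ disjoint translates, which costs a factor of about $q+1$ in probability.
\end{proof}

Now let $\tau=\ell q2^J$ for an integer $J\ge0$. The \emph{test sets} are all sets of $q+1$ points of $\Z^m$ with $\ell_1$-norm at most $q$, together with the progressions
\[
\{0,\ 2^je_r,\ 2\cdot2^je_r,\ \dots,\ q2^je_r\}\qquad(0\le j\le J,\ 1\le r\le m).
\]
The following lemma is deterministic. Its full proof is also in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:redundant}
Let $M=\lceil C_1(J+1+\Delta/\tau)\rceil$ for a suitable constant $C_1$, polynomial in $m$ for fixed $\ell,q$. Suppose that $A$ has slack, that~\eqref{eq:prices} holds, and that every test set contains two points with a tradable difference. Then every point of $\cQ_q$ satisfies the cut.
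\end{lemma}

\begin{proof}[Proof sketch]
The short tradable vectors generate a lattice $\Lambda$ of index at most $q$. It suffices to check points $x$ that are averages of nearby integer points $z$ whose errors in the constraints lie in $\Lambda$. We write each error as a short integer combination $\sum_vk_vv$ of tradable vectors, with $\E k_v=0$ for every $v$. Moving $|k_v|$ columns by $\pm v$ gives an IP for which $z$ is feasible. Validity for that IP gives $\sum_iF_i(a_i)z_i+\sum_vk_v\lambda_v\le F_0$, and the second sum has mean zero.
\end{proof}

\subsection{The main bound}\label{sec:mainbound}

\begin{theorem}\label{thm:main}
For every columnwise cut, every $q\ge1$, and every $s\in[0,n]$,
\[
\Pr\bigl[\text{$A$ has slack, $s(A)\ge s$, and the cut removes a point of $\cQ_q$}\bigr]\le(q+1)^{-s}\exp\bigl(C\delta^{1/4}n\bigr).
\]
\end{theorem}

\begin{proof}
We may assume that $\delta\le(\ell q)^{-2}$, since otherwise the bound exceeds $1$ for large $C$. Then $\sqrt\delta R\ge\ell q$. Let $J\ge0$ be the largest integer with $\tau=\ell q2^J\le\sqrt\delta R$, and take $M$ from Lemma~\ref{lem:redundant}. We have
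\[
\tau/R\le\sqrt\delta,\qquad\Delta/\tau\le2\sqrt\delta\,n,\qquad J+1\le C\ln(2n\Delta)\le C\delta n,
\]
and hence $H,M\le C\sqrt\delta\,n$.

Suppose the event occurs. By Lemma~\ref{lem:prices}, \eqref{eq:near}, and Lemma~\ref{lem:redundant}, there are a nonzero $y\in Y$ and a test set $T$ such that $|S^+|\ge s-H$ and $T$ has no tradable difference. There are at most $\exp(C\ln(2n\Delta))$ pairs $(y,T)$. A union bound over these pairs and Lemma~\ref{lem:many} complete the proof.
\end{proof}

For $K$ cuts the bound is multiplied by $K$. Learned multipliers are independent of the test instance, so the theorem applies to the output of every learner. It also applies to a policy that looks at the instance and then chooses among stored sequences, with $K$ the total number of stored cuts.

Finitely many fixed CG cuts per block produce $\conv X$~\cite{Chv73}, and so attain the Lagrangian bound $\val_1$. By the case $q=1$ of the theorem, going past that bound with constant probability takes $2^{s-o(n)}$ cuts when $m,\ell$ are fixed and $\delta\to0$. For the cube we obtain a statement about the whole search.

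\begin{corollary}\label{cor:tree}
Let $X$ be the cube, and suppose that $b\ge\beta n\Delta\one$ with $m/n\le\beta\le1$. Add any $K$ columnwise cuts at the root. With probability at least $1-K2^{-\beta n}\exp(C\delta^{1/4}n)$, the following hold.
\begin{enumerate}
\item The LP value is unchanged.
\item A branching tree, with arbitrary disjunctions, is a certificate with the cuts if and only if it is one without them.
\item Best-bound search builds the same tree with and without the cuts, provided that its choices of LP solutions, its branching, and its tie-breaking depend only on the IP and on the nodes' branching constraints and sets of optimal LP solutions.
\end{enumerate}
\end{corollary}

\begin{proof}
The point $0$ shows that $A$ has slack. If $s(A)<\beta n$, then no row of $Ax\le b$ is tight at an LP optimum. That optimum then maximizes $c$ over the cube, so $\cQ_1$ is a single integer point. Thus, by Theorem~\ref{thm:main}, all of $\cQ_1$ survives the cuts with the stated probability. This gives the first two claims.

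It also implies that a node with LP value at least $\OPT$ keeps its value and its set of optimal solutions, while all other nodes stay below $\OPT$. Best-bound search never branches on a node of the second kind: until an optimal integer solution is found, some open leaf has value at least $\OPT$, and afterward such nodes are fathomed. By induction the two runs branch in the same way.
\end{proof}

For constant $\beta$, the failure probability is $K2^{-\Omega(n)}$ as soon as $\delta\le1/\mathrm{poly}(m)$. The corollary therefore also covers a number of rows that grows like a small power of $n$. In this regime, adding no cuts does as well as any subexponential learned sequence, with overwhelming probability.

\section{The power of exponentially many cuts}\label{sec:upper}

In this section we show that the base $q+1$ in Theorem~\ref{thm:main} and the relaxations $\cP_q$ give the right answer. Throughout, $X$ is the cube and $m,q$ are constants.

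To see where $2^s$ comes from, consider one row, and an LP optimum that equals one on a known set $S$ and has one fractional coordinate. Guess the parity of $a_i$ for each $i\in S$. Put multiplier $\frac12$ on the row, and on the bound $x_i\le1$ whenever $a_i$ is guessed to be odd. For the correct guess, this $\{0,\frac12\}$-cut~\cite{CF96} removes the optimum if $b-\sum_{i\in S}a_i$ is odd. The next theorem extends this idea to all group relaxations. Its full proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For every $S_0\subseteq[n]$ and $H\ge0$ there is a fixed sequence with $O(1)$ waves and
\[
O\Bigl(n^{q^2}\sum_{S:\,|S\triangle S_0|\le H+q}q^{|S|}\Bigr)
\]
CG cuts that has the following property for every $(c,A,b)$. If $\val_q$ is attained at a point of $\cP_q$ within $\ell_1$-distance $H$ of $\one_{S_0}$, then the LP value after the cuts is at most $\val_q$.
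\end{theorem}

\begin{proof}[Proof sketch]
Take an inequality of $\cP_q$ that is tight at the optimum, and complement variables so that its coefficients have one sign. After variables in the same residue class are merged, it follows from the integer hull of one of finitely many polyhedra of constant dimension. A CG derivation of that hull can be replayed on the IP if we know the residues of the complemented columns and of $O(1)$ other columns. Rounding down takes care of all remaining columns. We run one derivation for each guess, in parallel.
\end{proof}

Taking $H=n$ gives $(q+1)^n\mathrm{poly}(n)$ cuts that work for every feasible IP. The count is tight when the optimum can be predicted. Call a sequence of distributions, indexed by $n$, \emph{predictable} if there are sets $S_0$ of size $s=\Omega(n)$ and numbers $H=o(n)$ such that, with probability $1-o(1)$, the matrix $A$ has slack and all of $\cQ_1$ lies within $\ell_1$-distance $H$ of $\one_{S_0}$.

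\begin{corollary}\label{cor:exact}
Consider predictable distributions with $\delta\to0$. Fix a non-integer $\nu>1$ and let $q=\lfloor\nu\rfloor$. After any $\nu^s$ or fewer columnwise cuts, the LP value is at least $\val_q$ with probability $1-o(1)$. Some fixed sequence of at most $\nu^s$ CG cuts in $O(1)$ waves makes it equal to $\val_q$ with probability $1-o(1)$.
\end{corollary}

\begin{proof}
With probability $1-o(1)$, $A$ has slack and $s(A)\ge s-o(n)$. By Theorem~\ref{thm:main}, the probability that this happens and some cut removes a point of $\cQ_q$ is at most $(\nu/(q+1))^se^{o(n)}=o(1)$. The sequence of Theorem~\ref{thm:upper} has $q^se^{o(n)}\le\nu^s$ cuts. It applies because the optimal points of $\cP_q$ lie in $\cQ_1$.
\end{proof}

For one row we can evaluate the resulting thresholds.

\begin{corollary}\label{cor:stairs}
Let $m=1$, $s=\lfloor n/2\rfloor$, and $R=\lfloor n^{1/4}\rfloor$, and let each $a_i$ be uniform on $\{n,\dots,n+R-1\}$. Let $b=\lfloor s\,\E a_1+n/2\rfloor$ and $c=(4,\dots,4,2,1,\dots,1)$, with $s$ fours. For every non-integer $\nu>1$, the largest probability with which a fixed sequence of at most $\nu^s$ CG cuts lowers the LP value converges to $1-\lcm(1,\dots,\lfloor\nu\rfloor)^{-2}$.
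\end{corollary}

\begin{proof}
Here $\delta\to0$ and $A$ has slack. By Chebyshev's inequality, $r=b-\sum_{i\le s}a_i$ lies in $(0,n)$ with probability $1-o(1)$. The unique LP optimum is then $x^*=(1,\dots,1,r/a_{s+1},0,\dots,0)$. The gap is less than $2$, and for large $n$ all reduced costs except that of $x_{s+1}$ have magnitude at least $\frac12$. So $\cQ_1$ lies within distance $5$ of $\one_{[s]}$, and Corollary~\ref{cor:exact} applies.

For $\Lambda=t\Z$, we have $(x^*,0)\in\conv Z_\Lambda$ if and only if both roundings of $x^*$, with $w=0$, lie in $Z_\Lambda$. This means that $t$ divides $r$ and $a_{s+1}$. Hence $\val_q=\val_1$ if and only if $\lcm(1,\dots,q)$ divides both numbers. They are independent, and each is asymptotically uniform modulo any constant.
\end{proof}

In this example the optimal basis is known in advance with high probability. Even so, cutting off the LP optimum with probability tending to one takes more than $\nu^n$ fixed cuts, for every constant $\nu$.

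\section{Fixed multipliers versus cut selection policies}\label{sec:sep}

We now compare the two models of~\cite{BPSV21}. That paper uses Jeroslow's IP~\cite{Jer74} to show that one well-chosen multiplier vector can eliminate an exponential tree. We add bounded noise to an optimization version of this IP.

Let $n=2k$, let $R=2h+1$ be a constant, and let $\theta\ge n^{2/3}$ be an integer. Draw each $a_i$ uniformly from $\{\theta-h,\dots,\theta+h\}$, put $D=\sum_i\max\{\theta-a_i,0\}$, and consider
\begin{equation}\label{eq:jer}
\max\Bigl\{\sum_ix_i:\sum_ia_ix_i\le b,\ x\in\{0,1\}^n\Bigr\},\qquad b=k\theta-\lfloor\E D\rfloor+\lfloor\theta/2\rfloor .
\end{equation}
For a cut $\alpha^Tx\le\gamma$ with $\alpha\ne0$, the \emph{objective parallelism} is $|c^T\alpha|/(\norm c_2\norm\alpha_2)$ and the \emph{efficacy} is $(\alpha^Tx^*-\gamma)/\norm\alpha_2$, where $x^*$ is the optimal vertex found at the root.

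\begin{theorem}\label{thm:sep}
For a sufficiently large constant $R$, each of the following holds for~\eqref{eq:jer} with probability $1-o(1)$.
\begin{enumerate}
\item If $\theta\le n/2$, then after any given fixed sequence of at most $2^{n/4}$ cuts, every certificate that branches on variables has size $2^{\Omega(n)}$.
\item If $\theta\ge Rn$, then the fixed multiplier $1/(\theta-h)$ on the knapsack row closes the gap.
\item For all sufficiently small $\mu>0$, the CG cut that maximizes objective parallelism plus $\mu$ times efficacy over $u\in[0,1]^{n+1}$ closes the gap.
\item If the variables with $x^*_i=1$ are complemented first, then the fixed multiplier $1/\theta$ on the knapsack row closes the gap.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r=b-k\theta+D$ and $g=\lfloor n/(3R)\rfloor$. By Hoeffding's inequality, with probability $1-o(1)$,
\[
0<r<\theta,\qquad|\{i:a_i<\theta\}|\le k-g,\qquad|\{i:a_i\le\theta\}|\ge k+g+1 .
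\]
Every point of the relaxation satisfies $\theta\sum_ix_i\le\sum_ia_ix_i+D\le k\theta+r$. The LP optima are thus the points of $[0,1]^n$ with $\sum_ix_i=k+r/\theta$ that equal one where $a_i<\theta$ and zero where $a_i>\theta$. The vertex $x^*$ has $k$ ones, and rounding it down shows that $\OPT=k$.

(1) Descend a certificate for the relaxation without cuts. At a branching on a variable with $a_i\ne\theta$, follow the child that agrees with the LP optima. At a branching with $a_i=\theta$, follow both children. As long as at most $g$ variables of the second kind are fixed, the node contains an LP optimum and is not a leaf. So the certificate has at least $2^g$ nodes. For large $n$ we have $\Delta=\theta+h\le n$, $\delta=1/R$, and $b\ge n\Delta/3$. By Corollary~\ref{cor:tree}, the cuts create no new certificate except with probability $2^{n/4-n/3}\exp(CR^{-1/4}n)$, which is $o(1)$ for large $R$.

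(2) Every coefficient of the cut is $1$. Since $(k+1)h<\theta/2$, we have $b<(k+1)(\theta-h)$, so its right-hand side is at most $k$.

(3) Multiplier $1/\theta$ on the row and $\max\{\theta-a_i,0\}/\theta$ on each bound gives $\sum_ix_i\le k$, which has parallelism $1$. There are finitely many instances and cuts, so for small $\mu$ the policy maximizes efficacy among the cuts of parallelism $1$. Among valid inequalities parallel to $c$, only the positive multiples of $\sum_ix_i\le k$ attain that maximum.

(4) Let $S=\{i:x_i^*=1\}$. The complemented row is $-\sum_{i\in S}a_i(1-x_i)+\sum_{i\notin S}a_ix_i\le r$. We have $0<a_i\le\theta$ on $S$ and $\theta\le a_i<2\theta$ elsewhere. The cut is therefore $-\sum_{i\in S}(1-x_i)+\sum_{i\notin S}x_i\le0$, which is $\sum_ix_i\le k$.
\end{proof}

By parts 1 and 2, a constant-factor change in the relative noise $R/\theta$, near $1/n$, raises the number of fixed cuts needed from one to $2^{\Omega(n)}$. Part 4 escapes Theorem~\ref{thm:main} because complementing makes the right-hand side depend on the matrix. It has almost no statistical cost. It preserves $\norm A_{1,1}$ and increases $\norm b_1$ by at most $\norm A_{1,1}$, so the single-cut pseudo-dimension bound of~\cite[Theorem 3.3]{BPSV21} still applies.

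\section{Conclusions and open questions}

We determined what fixed multipliers can achieve on 0/1 programs with a few noisy constraints. Below roughly $2^s$ cuts they gain nothing from those constraints. On predictable distributions, each further integer in the base of the budget buys the group relaxations of one more order. This holds for any number of waves and for every family of columnwise cuts, and it separates learned multipliers exponentially from learned scoring rules.

Our model perturbs every entry of the linking rows, independently of the right-hand side, and has few such rows. What happens for sparse matrices with $\Theta(n)$ rows in which only the nonzero entries are perturbed? Can the small blocks be replaced by more general deterministic constraints? Finally, how much of the power of adaptive cuts is recovered in general by complementing at the root optimum before applying learned multipliers?

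\appendix

\section{Omitted proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Let $v$ range over the differences of points of $T$, with one orientation for each pair.

\paragraph{Confining the columns.}
Suppose that no such $v$ is tradable. Let $\lambda_v$ be the $M$th largest of the numbers $F_i(a_i+v)-F_i(a_i)$ for $i\in S$, or $-\infty$ if $|S|<M$. Fewer than $M$ indices $i\in S$ have $F_i(a_i+v)-F_i(a_i)>\lambda_v$. Since $v$ is not tradable, fewer than $M$ have $F_i(a_i)-F_i(a_i-v)\le\lambda_v$. Define
\[
N_i=\bigl\{a\in\Z^m: F_i(a+v)-F_i(a)\le\lambda_v<F_i(a)-F_i(a-v)\text{ for all }v\bigr\}.
\]
Then $a_i\in N_i$ for all $i\in S$ outside a set $\mathcal B_0$ of at most $M'=q(q+1)M$ blocks. The points $a$ and $a+v$ cannot both lie in $N_i$, because $F_i(a+v)-F_i(a)$ would be both at most and greater than $\lambda_v$. So the translates $N_i+t$, $t\in T$, are pairwise disjoint.

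Each $\lambda_v$ belongs to a set of at most $n(2\Delta+1)^m+1$ values that does not depend on $A$. The number of choices of $\mathcal B_0$ is at most $\sum_{j\le M'}\binom nj\le\exp(2\sqrt{M'n})$. We take a union bound over these choices, and from now on treat the $\lambda_v$, the $N_i$, and $\mathcal B_0$ as fixed.

\paragraph{An exponential moment.}
For each block $B$, let
\[
\Phi_B=(q+1)^{|S^+\cap B|}\cdot\one[a_i\in N_i\text{ for all }i\in S\cap B].
\]
This depends only on the columns in $B$, so the $\Phi_B$ are independent. We claim that $\E\Phi_B\le1+C\tau/R$.

If $B$ is not firm, then $|p_B^T(z-z')|\le\tau\norm y_\infty$ for some distinct $z,z'\in X_B$. Fix such a pair, an index $i$ with $z_i\ne z'_i$, and a row $r$ with $y_r=\norm y_\infty$. Given the other columns, the inequality confines $y^Ta_i$ to an interval $[\gamma,\gamma+2\tau y_r]$. With $G=\{a:y^Ta\ge\gamma\}$, it forces $a_i\in G\setminus(G+(2\tau+1)e_r)$. The translate is a subset of $G$, so by smoothness this has probability at most $(2\tau+1)/R$. The case that $B$ is not firm thus contributes at most $(q+1)^\ell4^\ell\cdot3\tau/R$ to $\E\Phi_B$.

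For $z\in X_B$, let $\mathcal A_z\subseteq(\Z^m)^B$ be the set of tuples of columns for which $B$ is firm with choice $z$ and $a_i\in N_i$ whenever $z_i=1$. Shift each column with $z_i=1$ by some $t_i\in T$. This gives $(q+1)^{\norm z_1}$ pairwise disjoint translates of $\mathcal A_z$. A shift changes $p_B^T(z-z')$ by at most $\sum_i|y^Tt_i|\le\tau\norm y_\infty$, so $z$ remains the unique maximizer of $p_B$ on each translate. Translates belonging to different $z$ are therefore disjoint as well. By independence and smoothness, each translate has probability at least $\Pr[\mathcal A_z]-\tau/R$. Hence
\[
\sum_{z\in X_B}(q+1)^{\norm z_1}\Pr[\mathcal A_z]\le1+(q+2)^\ell\,\tau/R .
\]
The left side is the contribution of the firm case to $\E\Phi_B$, which proves the claim.

On the event under consideration, $\prod_{B\notin\mathcal B_0}\Phi_B\ge(q+1)^{s-\ell M'}$. By Markov's inequality this has probability at most $(q+1)^{-s+\ell M'}\exp(C\tau n/R)$. Multiplying by the number of choices gives the lemma.
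\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:redundant}]
The matrix $A$ is fixed in this proof. All random variables below are auxiliary and take finitely many values. Let $L=q!$.

\paragraph{The lattice of trades.}
Let $V$ be the set of tradable vectors of $\ell_1$-norm at most $2q$, so $|V|\le(2m+1)^{2q}$. Let $\Lambda$ be the subgroup of $\Z^m$ that it generates. The number of cosets of $\Lambda$ met by the $\ell_1$-ball of radius $j$ increases strictly with $j$ until all cosets are met. If the index of $\Lambda$ exceeded $q$, the ball of radius $q$ would contain $q+1$ points in distinct cosets, and these would form a test set with no tradable difference. So the index is at most $q$, and $L\Z^m\subseteq\Lambda$. The remaining test sets give, for each $j\le J$ and each $r$, an integer $t_{jr}\in\{1,\dots,q\}$ such that $t_{jr}2^je_r$ is tradable.

\paragraph{Reduction to nearly integral points.}
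Let $Z^\circ$ be the finite set of $(z,w)\in Z_\Lambda$ with $w\in\{0,\dots,q-1\}^m$, and consider the polytope
\[
\cQ^\circ=\{(x,\bar w)\in\conv Z^\circ: Ax+\bar w\le b,\ c^Tx\ge\OPT\}.
\]
Reducing each coordinate of $w$ modulo the index of $\Lambda$ maps $Z_\Lambda$ into $Z^\circ$ without increasing $w$. So the projection of $\cQ^\circ$ onto $x$ contains $\cQ_q$. It is also contained in $\cQ_1$. It suffices to verify the cut at a vertex $(x,\bar w)$ of $\cQ^\circ$. Such a vertex lies in a face of $\conv Z^\circ$ of dimension at most $m+1$.

Regard $w$ as one more block. We claim that the endpoints of an edge of $\conv Z^\circ$ differ in at most $q$ blocks. Otherwise, pick $q$ of the blocks where they differ, and consider the differences of the contributions of these blocks to $Az+w$. Any $q$ elements of a group of order at most $q$ contain a nonempty subcollection with sum zero, by the pigeonhole principle on partial sums. Apply this in $\Z^m/\Lambda$ and exchange the corresponding blocks between the endpoints. We get two points of $Z^\circ$ that are off the edge but have the same midpoint, a contradiction.

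The direction space of a face is spanned by its edges, so all points of our face agree outside some $q(m+1)$ blocks. Write $(x,\bar w)=\E(z,w)$ for a random point $(z,w)\in Z^\circ$ in this face. Then $z$ and $x$ differ in at most $\ell q(m+1)$ coordinates. By~\eqref{eq:near}, at most $H+\ell q(m+1)$ indices $i\in S$ have $z_i=0$.

Round each coordinate of $b-Ax-\bar w\ge0$ randomly to an adjacent multiple of $L$, preserving its mean, and call the result $w'\ge0$. The vector $d=b-Az-w-w'$ satisfies
\[
d\in\Lambda,\qquad\E d=0,\qquad Az+d\le b,\qquad\norm d_\infty\le C\Delta .
\]

\paragraph{Decomposing the error.}
For each value of $d$, fix a representation $d=\sum_{v\in V}n_vv$ with integers $n_v$. Given $d$, choose random integers $k'_v\equiv n_v\pmod L$ with $|k'_v|<L$ and conditional mean zero. Explicitly, if $n_v$ has residue $\rho\in\{0,\dots,L-1\}$, take $\rho-L$ with probability $\rho/L$ and $\rho$ otherwise. Then
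\[
d-\sum_{v\in V}k'_vv=Ld^{(0)},\qquad d^{(0)}\in\Z^m,\quad\E d^{(0)}=0,\quad\norm{d^{(0)}}_\infty\le C\Delta .
\]
For $j=0,\dots,J-1$, let $\sigma^{(j)}_r$ be $0$ if $d^{(j)}_r$ is even and a fresh uniform sign if it is odd, and put $d^{(j+1)}=(d^{(j)}-\sigma^{(j)})/2$. Let $\sigma^{(J)}=d^{(J)}$. All these vectors have mean zero, $\norm{\sigma^{(J)}}_\infty\le C\Delta/2^J+1$, and
\[
Ld^{(0)}=\sum_{j=0}^J\sum_{r=1}^m\frac{L\sigma^{(j)}_r}{t_{jr}}\cdot t_{jr}2^je_r .
\]
Collecting terms, we have written $d=\sum_vk_vv$ over tradable vectors $v$, with random integers $k_v$ such that
\[
\E k_v=0\ \text{ for every }v,\qquad\sum_v|k_v|\le C(J+1+\Delta/\tau).
\]
Choose $C_1$ so that always $M\ge\sum_v|k_v|+H+\ell q(m+1)$.

\paragraph{Moving the columns.}
Fix a rate $\lambda_v$ for each tradable $v$, and consider any outcome of the random choices. If $k_v>0$, add $v$ to $k_v$ columns $i\in S$ with $F_i(a_i+v)-F_i(a_i)\ge\lambda_v$. If $k_v<0$, subtract $v$ from $|k_v|$ columns $i\in S$ with $F_i(a_i)-F_i(a_i-v)\le\lambda_v$. By the choice of $M$, we can pick all these columns greedily so that they are distinct and have $z_i=1$. The new matrix $A'$ satisfies $A'z=Az+d\le b$. The cut is valid for $A'$, so
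\[
F_0\ge\sum_iF_i(a'_i)z_i\ge\sum_iF_i(a_i)z_i+\sum_vk_v\lambda_v .
\]
Taking expectations gives $F_0\ge\sum_iF_i(a_i)x_i$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:upper}}\label{app:upper}

We use the theorem of Chv\'atal and Schrijver~\cite{Chv73,Sch80} in the following form (see~\cite[Chapter 5]{CCZ14}). Given a finite system of inequalities with integer data, its integer hull is obtained by appending finitely many inequalities, one after another. Each is a combination of the preceding ones with multipliers in $[0,1)$ and an integral left-hand side, whose right-hand side is rounded down.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A \emph{template} consists of:
\begin{itemize}
\item a lattice $\Lambda\subseteq\Z^m$ of index at most $q$;
\item sets $S,I\subseteq[n]$ with $|S\triangle S_0|\le H+q$ and $|I|\le q^2$;
\item classes $g_0$ and $g_i$, $i\in S\cup I$, of $\Z^m/\Lambda$;
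\item a set $\Gamma$ of classes that contains $g_i$ for every $i\in S\setminus I$.
\end{itemize}
There are $O(n^{q^2}q^{|S|})$ templates for each $S$. Put $\bar x_i=1-x_i$ and $\bar a_i=-a_i$ for $i\in S$, and $\bar x_i=x_i$ and $\bar a_i=a_i$ otherwise. With $\bar b=b-\sum_{i\in S}a_i$ we have $Ax-b=\sum_i\bar a_i\bar x_i-\bar b$. The template \emph{matches} $(A,b)$ if $\bar b\in g_0$, $\bar a_i\in g_i$ for all $i\in S\cup I$, and $\Gamma$ is the set of classes of the $\bar a_i$ with $i\notin I$.

\paragraph{The cuts of a template.}
For each $\Lambda$, fix a basis matrix $U$ and identify each class with a fixed integer representative. Consider the polyhedron
\[
\cE=\Bigl\{(z,t,\xi)\in\R^I\times\R^\Gamma\times\R^m:\ \sum_{i\in I}g_iz_i+\sum_{g\in\Gamma}g\,t_g+U\xi\le g_0,\ \ 0\le z\le\one,\ \ t\ge0\Bigr\}.
\]
Up to renaming variables, only $O(1)$ such polyhedra occur. Fix a derivation of the integer hull of each. We turn each step of the derivation into a multiplier vector for the IP, as follows. The multipliers on the first $m$ rows of $\cE$ go to $Ax\le b$. The multipliers on earlier steps go to the corresponding earlier cuts. The bound $x_i\le1$ receives the multiplier of $z_i\le1$ if $i\in I\setminus S$, that of $-z_i\le0$ if $i\in I\cap S$, and that of $-t_{g_i}\le0$ if $i\in S\setminus I$. All other multipliers are zero.

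These multipliers depend only on the template. Running all templates in parallel gives a fixed sequence with $O(1)$ waves and the stated number of cuts.

Suppose that the template matches. Define an affine map $\varphi(x)=(z,t,\xi)$ by
\[
z_i=\bar x_i,\qquad t_g=\sum_{i\notin I:\ \bar a_i\in g}\bar x_i,\qquad\sum_{i\in I}g_iz_i+\sum_{g\in\Gamma}g\,t_g+U\xi-g_0=Ax-b .
\]
Because the template matches, $\varphi$ has integer coefficients and an integer constant term. We claim that substituting $\varphi(x)$ into each derived inequality gives exactly the corresponding CG cut of the IP.

Indeed, the first $m$ rows of $\cE$ become $Ax\le b$. The other rows become sums of rows $x_i\le1$ and $-x_i\le0$, and each such row occurs at most once overall. By induction, the combination formed in a step becomes the combination that we specified for the IP, plus rows $-x_i\le0$ with multipliers in $[0,1)$. Its left-hand side is integral. Omitting the rows $-x_i\le0$ and rounding the coefficients down therefore gives the same left-hand side. The substitution shifts the right-hand side by an integer, so it commutes with rounding. This proves the claim.

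Consequently, if $x$ satisfies the LP relaxation and all our cuts, then $\varphi(x)$ lies in the integer hull of $\cE$ for every matching template.

\paragraph{Choosing a template.}
Let $x^\circ\in\cP_q$ attain $\val_q$, with $\norm{x^\circ-\one_{S_0}}_1\le H$. Each $\conv Z_\Lambda$ is a polyhedron, being the sum of a polytope and the cone $\{0\}\times\R^m_{\ge0}$. So $\cP_q$ is defined by finitely many inequalities
\begin{equation}\label{eq:facet}
\pi^Tx+\omega^Tw\ge\gamma,\qquad w=b-Ax,
\end{equation}
each valid for some $Z_\Lambda$. Those that are tight at $x^\circ$ already imply $c^Tx\le\val_q$. It remains to show that the LP relaxation and our cuts imply each tight inequality.

Fix one, with its lattice $\Lambda$, and let $S=\{i:\pi_i<0\}\cup\{i\in S_0:\pi_i=0\}$. Then~\eqref{eq:facet} reads
\begin{equation}\label{eq:cover}
\sum_i|\pi_i|\bar x_i+\omega^Tw\ge\gamma'
\end{equation}
for some $\gamma'$. A point of $Z_\Lambda$ at which~\eqref{eq:cover} is tight has fewer than $q$ indices with $\pi_i\ne0$ and $\bar x_i=1$. Otherwise the columns $\bar a_i$ of a nonempty subset of these indices would sum to zero modulo $\Lambda$, and setting these $\bar x_i$ to zero would violate~\eqref{eq:cover}. Since $(x^\circ,b-Ax^\circ)$ is a convex combination of tight points, $\sum_{i:\pi_i\ne0}|x^\circ_i-\one_S(i)|<q$. The sets $S$ and $S_0$ agree where $\pi_i=0$, so $|S\triangle S_0|\le H+q$.

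Group the indices by the class of $\bar a_i$. From each class put into $I$ the $q$ indices with the smallest $|\pi_i|$, or all of them if there are fewer. Then $|I|\le q^2$, and $(\Lambda,S,I)$ extends to a matching template. For $g\in\Gamma$, let $\hat\pi_g$ be the smallest $|\pi_i|$ over the indices $i\notin I$ of class $g$.

\paragraph{Deriving the inequality.}
We claim that every integer point of $\cE$ satisfies
\begin{equation}\label{eq:merged}
\sum_{i\in I}|\pi_i|z_i+\sum_{g\in\Gamma}\hat\pi_gt_g+\omega^Tw\ge\gamma',
\end{equation}
where $w\in\Z^m_{\ge0}$ is the slack of the first $m$ rows. View $(z,t)$ as a multiset of classes. Its sum is congruent to $g_0-w$. Delete zero-sum subcollections until fewer than $q$ elements remain. Then replace each remaining unit of $t_g$ by an unused index of $I$ in class $g$. This is possible because $I$ contains $q$ indices of each class in $\Gamma$. With $w$ held fixed, neither operation increases the left side of~\eqref{eq:merged} or changes the congruence. We arrive at a 0/1 vector $\bar x$ supported on $I$ that corresponds, together with $w$, to a point of $Z_\Lambda$. Now~\eqref{eq:cover} proves the claim.

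Finally, let $x$ satisfy the LP relaxation and all our cuts. Then $\varphi(x)$ satisfies~\eqref{eq:merged} with $w=b-Ax$. Since $\sum_{i\notin I}|\pi_i|\bar x_i\ge\sum_{g\in\Gamma}\hat\pi_gt_g$, the point $x$ satisfies~\eqref{eq:cover}.
\end{proof}

\end{document}
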